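# Order-Optimal Topologies and Weight Design for Distributed Approximate Newton Algorithms: An $R\log R$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In economic dispatch the communication links are installed once, while the costs keep changing. This paper determines how well the distributed approximate Newton algorithm of Anderson, Chang and Martínez can be conditioned on a fixed network. The costs are arbitrary strongly convex quadratics whose curvatures differ by a factor of at most $R$, and the link weights are re-optimized for each cost. For $n$ agents and average degree $d$ between an absolute constant and $n/100$, the best network has worst-case condition number $1+\Theta(\sqrt\rho+\rho)$, where $\rho=R\ln(2\min\{R,d\})/d$. Hence $\Theta(\min\{n^2,\,nR\ln(2R)/\varepsilon^2\})$ links are necessary and sufficient for a contraction factor $\varepsilon\le1/2$. For Erdős–Rényi graphs with mean degree between $0.9\ln n$ and $n/200$ and minimum degree $\delta\ge1$, the same law holds with high probability, with $\rho+R/\delta$ in place of $\rho$. On these graphs, for fixed $R$, we also find the worst-case optimum of the nonconvex weight design problem in closed form, up to a vanishing error.

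## 1 Introduction

*Motivation.* A Newton step removes the effect of unequal curvatures, but in resource allocation it couples all agents. Anderson, Chang and Martínez [1] proposed a distributed approximate Newton algorithm (DANA) whose speed is governed by the condition number of $LHL$. Here $H$ is the Hessian and $L$ is a weighted Laplacian of the network. Choosing the weights is a nonconvex problem. From experiments on random graphs, they postulated that the quality of the design stays roughly constant under a subquadratic growth of the number of links.

Behind this postulate is a basic question. How much curvature heterogeneity can weights absorb on a network of given density, and which networks absorb the most? Weights are easy to change and links are not, so we ask for one network that serves every cost profile.

*Literature Review.* The work [1] gives a convex approximation of the design problem and a semidefinite lower bound, but does not estimate either in terms of the network. Optimal weights for first-order resource allocation [16] and for the fastest mixing Markov chain [5] are solutions of semidefinite programs. The optimal spectral gap is related to vertex expansion in [12], [13], [14], with arbitrary stationary distributions treated in [13]. These inequalities lose a square and a logarithm, do not resolve condition numbers near one, and concern $L$ rather than $LHL$.

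Spectral sparsification [2] selects the links after the target matrix is known. The spectra of random graphs with standard weights are well understood [7], [8], [9], even at the connectivity threshold [11]. For DANA, uniform weights on a good regular expander give a condition number of order $R$, which leaves the heterogeneity uncorrected.

We use several known ideas. The splitting into light and heavy pairs is due to Kahn and Szemerédi [9], and we remove high-degree nodes as in [8]. The decomposition of a distribution into uniform ones comes from the theory of weak random sources [6]. Our lower bound combines a separator inequality of the type in [10] with the random-set argument used for dispersers [15].

*Statement of Contributions.* Let $\kappa_R(\mathcal G)$ be the optimal condition number on the graph $\mathcal G$, in the worst case over diagonal Hessians of condition number at most $R$. For $d$ between an absolute constant and $n/100$, we prove that

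$$\min_{\mathcal G:\ \text{average degree}\le d}\kappa_R(\mathcal G)=1+\Theta(\sqrt\rho+\rho),\qquad \rho=\frac{R\ln(2\min\{R,d\})}{d}$$

(Theorem 4). Thus weights can divide a large curvature ratio by order $d/\ln d$, and no network does better. A single graph attains the bound for all Hessians at once, with weights from a semidefinite program. A second eigenvalue of order $\sqrt d$ is not enough for this, since some such graphs only achieve a division by order $\sqrt d$.

The upper bound has two steps. We first show that a well-connected random graph can be reweighted to imitate every complete graph whose weights are products of node values of bounded ratio. An integral identity then converts this first-order statement into a second-order design with no loss in the error bound.

We next treat Erdős–Rényi graphs with mean degree between $0.9\ln n$ and $n/200$ (Theorem 5). With high probability, if the minimum degree $\delta$ is positive, then for fixed $R$

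$$\kappa_R(\mathcal G)=\frac{(1+\sqrt{\delta+1})^2(\sqrt R+\sqrt{\delta+R})^2}{\delta^2}+o(1).$$

This settles the postulate of [1] for optimal weights in this random model (Corollary 2). Our lower bounds concern DANA and one-hop weighted gradient iterations, not arbitrary distributed algorithms.

*Organization.* Section 2 collects notation and known results, and Section 3 states the problem. Section 4 constructs weights and proves the lower bound. Section 5 solves the topology design problem, and Section 6 treats random networks down to the connectivity threshold. Sections 7 and 8 discuss the results and conclude.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mu_1(X)\le\dots\le\mu_n(X)$ for the eigenvalues of a symmetric matrix. The indicator vector of $S\subseteq\mathcal N=\{1,\dots,n\}$ is $\mathbf 1_S$, the coordinate vectors are $e_i$, and $J=\mathbf 1\mathbf 1^\top$. For a vector $\nu$, let $D_\nu=\operatorname{diag}(\nu)$ and $\nu(S)=\sum_{i\in S}\nu_i$.

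The positive constants $c,C$ may change between occurrences and are absolute unless stated otherwise. "With high probability" (w.h.p.) refers to $n\to\infty$. For $R,d\ge1$ and $x\ge0$, put

$$\eta(R,d)=\sqrt{\frac{R\ln(2R)}d},\qquad \rho(R,d)=\frac{R\ln(2\min\{R,d\})}d,\qquad \Gamma(x)=(\sqrt x+\sqrt{1+x})^2 .$$

Note that $\Gamma(x)=1+\Theta(\sqrt x+x)$ and $\Gamma(\sinh^2\alpha)=\mathrm e^{2\alpha}$ for $\alpha\ge0$.

### 2.2 Graph Theory

Graphs are simple and undirected, with node set $\mathcal N$ and $n\ge2$. A *Laplacian on* $\mathcal G$ is a matrix $\operatorname{diag}(W\mathbf 1)-W$, where $W$ is symmetric, nonnegative and supported on the links of $\mathcal G$. These matrices form a closed convex cone $\mathcal L(\mathcal G)$. In the random graph $G(n,p)$, each link is present independently with probability $p$.

For a nonzero vector $\nu\ge0$, define

$$K_\nu=D_\nu-\frac{\nu\nu^\top}{\nu(\mathcal N)},\qquad\text{so that}\qquad v^\top K_\nu v=\min_{t\in\mathbb R}\sum_i\nu_i(v_i-t)^2. \tag{1}$$

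This is a Laplacian on the complete graph.

### 2.3 Matrix Perturbation, Expanders and Sparsifiers

**Lemma 1** ***(Known Results).***

(a) [3] Corresponding singular values of $X$ and $Y$ differ by at most $\|X-Y\|$. If $X,Y\succeq0$, then $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$.

(b) [7] For all large $n$ and all even $d$ with $2\le d\le\sqrt n$, some $d$-regular graph has an adjacency matrix $A$ with $\|A-\frac dnJ\|\le C\sqrt d$.

(c) [2] Let $Y=\sum_lz_lz_l^\top$ with $z_l\in\mathbb R^m$, and let $0<\xi<1$. There are $s_l\ge0$, at most $Cm/\xi^2$ of them nonzero, with $(1-\xi)Y\preceq\sum_ls_lz_lz_l^\top\preceq(1+\xi)Y$.

## 3 Problem Statement

Agent $i$ has the cost $f_i(x_i)=\frac12h_ix_i^2+b_ix_i$ with $h_i>0$. The agents solve

$$\mathcal P1:\quad\min_x\ f(x)=\sum_if_i(x_i)\quad\text{subject to}\quad\mathbf 1^\top x=\mathbf 1^\top x^0 .$$

Let $H=\operatorname{diag}(h)$ and $\nu_i=1/h_i$. With unit step size and $q+1$ series terms, the DANA iteration [1] is

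$$x^+=x-L\sum_{l=0}^q(I-LHL)^lL\nabla f(x).$$

Set $N=H^{1/2}L^2H^{1/2}$, which has the same eigenvalues as $LHL$. Since $\nabla f(x^\star)$ is a multiple of $\mathbf 1$,

$$H^{1/2}(x^+-x^\star)=(I-N)^{q+1}H^{1/2}(x-x^\star).$$

If $L$ is connected, the kernel of $N$ is spanned by $H^{-1/2}\mathbf 1$, which is orthogonal to $H^{1/2}(x-x^\star)$ for feasible $x$. After the best scaling of $L$, the error therefore contracts by $\big(\frac{\kappa-1}{\kappa+1}\big)^{q+1}$, where $\kappa=\mu_n(LHL)/\mu_2(LHL)$.

The weight design problem of [1] is thus

$$\mathcal P2:\quad\kappa(\mathcal G,H)=\inf_{L\in\mathcal L(\mathcal G)}\frac{\mu_n(LHL)}{\mu_2(LHL)},\qquad \varepsilon(\mathcal G,H)=\frac{\kappa(\mathcal G,H)-1}{\kappa(\mathcal G,H)+1}.$$

The ratio is $\infty$ when $\mu_2=0$, and $\kappa=\infty$ corresponds to $\varepsilon=1$. Both quantities are invariant under scaling of $H$. We denote by $\kappa_R(\mathcal G)$ and $\varepsilon_R(\mathcal G)$ their suprema over $\nu\in[1,R]^n$. The graph is chosen first, then the Hessian, then the weights.

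**Lemma 2** ***(Basic Properties).*** Let $L$ be a Laplacian.

(a) $\mu_2(LHL)$ and $\mu_n(LHL)$ are the minimum and maximum of $\|Lv\|^2/v^\top K_\nu v$ over nonconstant $v$.

(b) If $1\le R_0\le R$, then $\kappa_R(\mathcal G)\le(R/R_0)\,\kappa_{R_0}(\mathcal G)$.

(c) If $L\in\mathcal L(\mathcal G)$ and $\|(L-K_\nu^{1/2})H^{1/2}\|\le\xi<1$, then $\kappa(\mathcal G,H)\le\big(\frac{1+\xi}{1-\xi}\big)^2$ and $\varepsilon(\mathcal G,H)\le2\xi$.

(d) With $y_i(t)=\nu_i/(\nu_i+t^2)$,

$$K_\nu^{1/2}=\frac2\pi\int_0^\infty K_{y(t)}\,dt. \tag{2}$$

*Proof.* (a) For $z=H^{-1/2}v$ we have $z^\top Nz=\|Lv\|^2$. By (1), $v^\top K_\nu v$ is the squared distance from $z$ to the span of $H^{-1/2}\mathbf 1$.

(b) For $\nu'_i=\min\{\nu_i,R_0\}$, (1) gives $K_{\nu'}\preceq K_\nu\preceq(R/R_0)K_{\nu'}$. Apply (a).

(c) The matrix $L-K_\nu^{1/2}$ annihilates $\mathbf 1$, so

$$\|(L-K_\nu^{1/2})v\|\le\xi\min_t\|H^{-1/2}(v-t\mathbf 1)\|=\xi\|K_\nu^{1/2}v\|.$$

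Apply (a).

(d) Write $y=y(t)$. Since $\nu(\mathcal N)-\nu^\top y=t^2y(\mathcal N)$, the Sherman–Morrison formula gives

$$(K_\nu+t^2I)^{-1}=(D_\nu+t^2I)^{-1}+\frac{yy^\top}{t^2y(\mathcal N)}.$$

Hence $K_\nu(K_\nu+t^2I)^{-1}=K_y$. Now apply $\sqrt\lambda=\frac2\pi\int_0^\infty\frac{\lambda}{\lambda+t^2}dt$ to the eigenvalues of $K_\nu$. ∎

By (2), $K_\nu^{1/2}$ is a Laplacian with positive weights on all pairs. The complete graph therefore has $\kappa_R=1$ for every $R$.

## 4 Weight Design of the Laplacian

This section constructs weights on any network with two properties that do not involve the Hessian. It then proves a matching lower bound for all networks. In Sections 4.1 and 4.2, $1\le d\le n$ and $C_0\ge1$ are given, and constants may depend on $C_0$.

**Assumption 1** ***(Couplings Between Equal Sets).*** For every $k\ge1$ and all $S,T\subseteq\mathcal N$ of size $k$, there is a nonnegative matrix $P_{S,T}$ with row and column sums at most one, supported on the adjacent pairs in $S\times T$, such that

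$$\Big\|P_{S,T}-\frac{\mathbf 1_S\mathbf 1_T^\top}k\Big\|\le C_0\sqrt{\frac{n\ln(\mathrm en/k)}{dk}}.$$

**Assumption 2** ***(Expanding Subgraph).*** Some spanning subgraph has minimum degree at least $d/C_0$ and an adjacency matrix $A_0$ with $\|A_0-\frac dnJ\|\le C_0\sqrt d$.

### 4.1 First-Order Weights

**Theorem 1** ***(Approximation of Every $K_\nu$).*** Let Assumptions 1 and 2 hold. For every $R\ge1$ and $\nu\in[1,R]^n$, there is $L\in\mathcal L(\mathcal G)$ with

$$\|D_\nu^{-1/2}(L-K_\nu)D_\nu^{-1/2}\|\le C\eta(R,d).$$

*Proof.* Write $\eta=\eta(R,d)$ and $Z=\nu(\mathcal N)\ge n$. If $\eta\ge1$, take $L=0$. Otherwise $R\le n$, and $k=\lfloor Z/R\rfloor$ satisfies $1\le k\le n$ and $k\ge Z/(2R)$. For this $k$, the error in Assumption 1 is at most $\xi:=C\eta\sqrt{n/Z}$.

*Step 1: the rank-one part.* The vector $k\nu/Z$ lies in $[0,1]^n$ and has sum $k$. It therefore equals $\mathbb E\mathbf 1_S$ for some random $k$-set $S$. Let $T$ be an independent copy of $S$, and put

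$$W=\frac Z{2k}\,\mathbb E\big[P_{S,T}+P_{S,T}^\top\big].$$

This matrix is symmetric, nonnegative and supported on links, and $W\mathbf 1\le\nu$. Let $v_S$ denote the restriction of $v$ to $S$. For every $v$,

$$\Big|v^\top\Big(W-\frac{\nu\nu^\top}Z\Big)v\Big|\le\frac Zk\,\xi\,\mathbb E\big[\|v_S\|\|v_T\|\big]\le\xi\,v^\top D_\nu v. \tag{3}$$

The degree deficit $r=\nu-W\mathbf 1=-(W-\nu\nu^\top/Z)\mathbf 1$ satisfies $0\le r\le\nu$. By (3),

$$\sum_ir_i^2/\nu_i\le\xi^2Z\le C\eta^2n. \tag{4}$$

Let $\mathcal I=\{i:r_i>\eta\nu_i\}$. Then (4) gives $r(\mathcal I)\le C\eta n$.

*Step 2: routing the deficits.* We claim that, for a large constant $C_1$, there is a matrix $F\ge0$ with zero rows outside $\mathcal I$ such that

$$\sum_jF_{ij}=r_i\ \ (i\in\mathcal I),\qquad F_{ij}\le\bar F_{ij}:=\frac{2C_0r_i}d(A_0)_{ij},\qquad\sum_iF_{ij}\le C_1\eta .$$

By the max-flow min-cut theorem, it suffices to show that for every $U\subseteq\mathcal N$,

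$$\sum_{i\in\mathcal I}\Big(r_i-\sum_{j\notin U}\bar F_{ij}\Big)_+\le C_1\eta|U|. \tag{5}$$

If $|U|\ge n/(4C_0)$, this follows from $r(\mathcal I)\le C\eta n$.

Suppose $|U|<n/(4C_0)$. A node $i$ that contributes to (5) has fewer than $d/(2C_0)$ of its $A_0$-neighbors outside $U$, hence more than $d/(2C_0)$ inside. The $i$th entry of $(A_0-\frac dnJ)\mathbf 1_U$ then exceeds $d/(4C_0)$. By Assumption 2 there are at most $16C_0^4|U|/d$ such nodes. Each contributes at most $R$, and $R/d\le2\eta^2\le2\eta$. This proves (5).

*Step 3: assembly.* The spectral norm is monotone on nonnegative matrices. Using $\nu_j\ge1$, (4) and Assumption 2,

$$\|D_\nu^{-1/2}FD_\nu^{-1/2}\|\le\frac{2C_0}d\big\|\operatorname{diag}(r_i/\sqrt{\nu_i})A_0\big\|\le\frac Cd\big(d\eta+\sqrt{Rd}\big)\le C\eta .$$

Let $L$ be the Laplacian with weight matrix $W+F+F^\top$. Its diagonal is $\nu-r+F\mathbf 1+F^\top\mathbf 1$, whose $i$th entry is within $(1+C_1)\eta\nu_i$ of $\nu_i$. Adding this error, (3), and the bounds for $F$ and $F^\top$ proves the theorem. ∎

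### 4.2 Second-Order Weights and a Convex Design

Lemma 2(c) suggests replacing $\mathcal P2$ by the semidefinite program

$$\mathcal P3:\quad\min_{L\in\mathcal L(\mathcal G)}\ \|(L-K_\nu^{1/2})H^{1/2}\| .$$

**Theorem 2** ***(Performance of the Convex Design).*** Let Assumptions 1 and 2 hold. For every $\nu\in[1,R]^n$, the value of $\mathcal P3$ is at most $C\eta(R,d)$. If $d$ exceeds a constant, then for all $R\ge1$,

$$\kappa_R(\mathcal G)\le1+C(\sqrt\rho+\rho),\qquad\rho=\rho(R,d).$$

*Proof.* Let $\Phi(X)=\min_{L\in\mathcal L(\mathcal G)}\|(L-X)H^{1/2}\|$. As the distance to a convex cone in a norm, $\Phi$ is continuous and sublinear.

The entries of $y=y(t)$ lie in $[\frac1{1+t^2},\frac R{R+t^2}]$. Their ratio is therefore at most $R_t=\frac{R(1+t^2)}{R+t^2}\le R$. Also $y_i/\nu_i\le1/(1+t^2)$. Apply Theorem 1 to a multiple of $y$, and call its constant $C_2\ge1$. Then

$$\Phi(K_y)\le\|D_y^{1/2}\|\cdot C_2\eta(R_t,d)\cdot\|D_y^{1/2}H^{1/2}\|\le C_2\sqrt{\frac{\ln(2R)}d}\;\frac R{R+t^2}.$$

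Since $\frac2\pi\int_0^\infty\frac R{R+t^2}dt=\sqrt R$, identity (2) gives $\Phi(K_\nu^{1/2})\le C_2\eta(R,d)$.

Define $R_0$ by $C_2\eta(R_0,d)=1/2$. For large $d$ we have $1\le R_0\le d$. If $R\le R_0$, then $\eta(R,d)=\sqrt\rho$, and Lemma 2(c) gives $\kappa_R\le1+C\sqrt\rho$. If $R>R_0$, parts (b) and (c) of Lemma 2 give

$$\kappa_R\le\frac{9R}{R_0}=\frac{36C_2^2R\ln(2R_0)}d\le C\rho .\qquad∎$$

For $R>R_0$, the weights come from solving $\mathcal P3$ for the truncated vector $\min\{\nu_i,R_0\}$.

### 4.3 A Lower Bound for Every Network

**Lemma 3** ***(Separator Bound).*** Let $B,S,U$ partition $\mathcal N$, with $B$ and $S$ nonempty and no link between them. Then

$$\varepsilon(\mathcal G,H)^{-2}\le\Big(1+\frac{\nu(U)}{\nu(B)}\Big)\Big(1+\frac{\nu(U)}{\nu(S)}\Big).$$

*Proof.* Assume $\mathcal G$ is connected, since otherwise $\varepsilon=1$. Denote the right-hand side by $\gamma^{-2}$, with $\gamma>0$. Let $u,v$ be the positive multiples of $\mathbf 1_B,\mathbf 1_S$ with $u^\top K_\nu u=v^\top K_\nu v=1$. A direct computation from (1) gives $u^\top K_\nu v=-\gamma$.

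For distinct nonadjacent $i,j$, every term of $(L^2)_{ij}=\sum_lL_{il}L_{lj}$ is nonnegative. Hence $u^\top L^2v\ge0$, that is, $\|L(u+v)\|\ge\|L(u-v)\|$. Lemma 2(a) gives $\mu_n(LHL)(2-2\gamma)\ge\mu_2(LHL)(2+2\gamma)$, and so $\varepsilon\ge\gamma$. ∎

**Theorem 3** ***(Limit of Weight Design).*** Let $\mathcal G$ have at most $nd/2$ links, where $1\le d\le n/100$. For all $R\ge1$, with $\rho=\rho(R,d)$,

$$\varepsilon_R(\mathcal G)^{-2}\le1+258/\rho,\qquad\text{equivalently}\qquad\kappa_R(\mathcal G)\ge\Gamma(\rho/258).$$

*Proof.* Put $R'=\min\{R,d\}$ and $b=\lfloor n\ln(2R')/(18d)\rfloor$. Then $n\ln(2R')/(36d)\le b\le n/2$. Choose a uniformly random $b$-set $B$, and let $S$ be the set of nodes that are neither in $B$ nor adjacent to it.

At least $n/2$ nodes have degree at most $2d$. Each of them belongs to $S$ with probability at least

$$(1-6d/n)^b\ge\mathrm e^{-9db/n}\ge(2R')^{-1/2}.$$

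Fix $B$ with $|S|\ge n/(3\sqrt{R'})$. Set $\nu_i=R$ on $B\cup S$, and $\nu_i=1$ on the remaining set $U$.

Then $\nu(U)\le n$ and $\nu(B)\ge n\rho/36$. Since $\rho\le2R/\sqrt{R'}$, we also have $\nu(S)\ge n\max\{1,\rho\}/6$. Lemma 3 gives

$$\varepsilon^{-2}\le\Big(1+\frac{36}\rho\Big)\Big(1+\frac6{\max\{1,\rho\}}\Big)\le1+\frac{258}\rho.\qquad∎$$

## 5 Topology Design

We now show that random graphs satisfy Assumption 1. The sets $S,T$ are chosen after the graph, which accounts for the logarithm in that assumption.

### 5.1 Couplings in Random Graphs

**Proposition 1** ***(Random Graphs Couple All Equal Sets).*** Let $A$ be the adjacency matrix of $G(n,p)$, and let $d=np\ge1$. With probability $1-O(1/n)$, the following both hold.

(a) Assumption 1 holds with an absolute constant $C_0$.

(b) If the maximum degree is at most $18d$, then $\|A-pJ\|\le C\sqrt d$.

*Proof.* Let $\phi(s)=s\ln(\mathrm en/s)$, which is increasing on $[0,n]$. There are at most $\mathrm e^{\phi(s)}$ sets of size at most $s$. Write $E(S,T)=\mathbf 1_S^\top A\mathbf 1_T$. Given $k$, put

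$$\ell=\ln(\mathrm en/k),\qquad\Lambda=\sqrt{pk/\ell}.$$

The error allowed in Assumption 1 is $C_0/\Lambda$. If $\Lambda<1$, take $P_{S,T}=0$. From now on, consider only values of $k$ with $\Lambda\ge1$.

*Step 1: two likely events.* The first event is that, for all $S,T$ and all $\theta>0$,

$$\theta E(S,T)\le2\mathrm e^\theta p|S||T|+6\phi(|S|)+6\phi(|T|). \tag{6}$$

Indeed, $E(S,T)\le2X$, where $X$ is binomial with mean at most $p|S||T|$. The exponential Markov inequality gives $\mathbb P(\theta X>\mathrm e^\theta p|S||T|+u)\le\mathrm e^{-u}$. These events are nested as $\theta$ varies, so the same bound holds for their union. Take $u=3\phi(|S|)+3\phi(|T|)$ and sum over nonempty $S,T$. The total is at most $(\sum_{s=1}^n\mathrm e^{-2\phi(s)})^2\le n^{-2}$.

For each nonempty set of at most $k$ coordinates, fix a $\frac14\sqrt k$-net, of size at most $9^k$, of the sphere of radius $\sqrt k$ on those coordinates. The union $\mathcal X_k$ of these nets has at most $\mathrm e^{4k\ell}$ points. The second event is that, for all $k$ and all $x,y\in\mathcal X_k$,

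$$\Big|\sum_{i,j:\ |x_iy_j|\le\Lambda}x_iy_j(A_{ij}-p)\Big|\le C\ell\Lambda k. \tag{7}$$

The diagonal terms total at most $k$ in absolute value. Grouped by unordered pairs, the others are independent, centered and bounded by $2\Lambda$. Their total variance is at most $2pk^2=2\Lambda^2k\ell$. For large $C$, Bernstein's inequality bounds the failure probability by $2\mathrm e^{-10k\ell}$. Summing over $x,y,k$ gives $O(1/n)$.

Assume both events, and fix $S,T$ of size $k$.

*Step 2: removing high degrees.* Let $S_0$ be the set of nodes of $S$ with more than $18pk$ neighbors in $T$. By (6) with $\theta=1$,

$$18pk|S_0|\le6pk|S_0|+12k\ell,\qquad\text{so}\qquad|S_0|\le k/\Lambda^2 .$$

Define $T_0$ symmetrically, and let $S'=S\setminus S_0$ and $T'=T\setminus T_0$. We claim that the $S'\times T'$ submatrix satisfies

$$\|(A-pJ)_{S',T'}\|\le C\ell\Lambda. \tag{8}$$

For $k=n$, this gives (b).

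*Step 3: proof of (8).* By the net property, it suffices to prove $|x^\top(A-pJ)y|\le C\ell\Lambda k$ for $x,y\in\mathcal X_k$ supported on $S'$ and $T'$. By (7), only pairs with $|x_iy_j|>\Lambda$ remain. Their contribution to $p\,x^\top Jy$ is at most $pk^2/\Lambda=\ell\Lambda k$ in absolute value.

Next consider $\sum|x_iy_j|A_{ij}$ over these pairs. By the degree bound, pairs with $|y_j|\le|x_i|/\Lambda$ contribute at most $18pk\|x\|^2/\Lambda=18\ell\Lambda k$. The same holds with $x$ and $y$ exchanged.

The remaining pairs have $|x_i|,|y_j|>1$. For integers $a,b\ge1$, define

$$X_a=\{i:\mathrm e^{a-1}<|x_i|\le\mathrm e^a\},\qquad Y_b=\{j:\mathrm e^{b-1}<|y_j|\le\mathrm e^b\}.$$

Let $\alpha_a=\mathrm e^{2a}|X_a|/k$ and $\beta_b=\mathrm e^{2b}|Y_b|/k$. Each of these sequences has sum at most $\mathrm e^2$. With $\lambda=\ln\Lambda$, the relevant indices satisfy $a+b>\lambda$ and $|a-b|<\lambda+1$. Apply (6) with $\theta=1+a+b-\lambda\ge1$:

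$$\mathrm e^{a+b}E(X_a,Y_b)\le2\mathrm e\,\ell\Lambda k\,\alpha_a\beta_b+\frac{6\mathrm e^{a+b}}\theta\big(\phi(|X_a|)+\phi(|Y_b|)\big).$$

The first term sums to at most $C\ell\Lambda k$.

For $0<s\le k$, the inequality $\ln(\mathrm ez)\le z$ gives

$$\phi(s)\le\ell s\ln(\mathrm ek/s)\le\ell(3as+k\mathrm e^{-3a}).$$

Hence $\phi(|X_a|)\le3\ell k\,a\,\mathrm e^{-2a}(\alpha_a+\mathrm e^{-a})$. Put $\psi=\lambda+1+a-b>0$. Since $\theta+\psi=2a+2$, we have $a/\theta\le1+\psi$. Also $\mathrm e^{b-a}=\Lambda\mathrm e^{1-\psi}$. Therefore

$$\frac{\mathrm e^{a+b}}\theta\phi(|X_a|)\le C\ell\Lambda k\,(\alpha_a+\mathrm e^{-a})(1+\psi)\mathrm e^{-\psi}.$$

For fixed $a$, the values of $\psi$ are positive and spaced by one. Summing over $b$ and then over $a$ gives at most $C\ell\Lambda k$. The terms with $Y_b$ are symmetric, so (8) holds.

*Step 4: normalization.* Let $Q=A_{S',T'}/(pk)$, padded with zeros. By (8) and the bounds on $|S_0|$ and $|T_0|$,

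$$\|Q-\mathbf 1_S\mathbf 1_T^\top/k\|\le C/\Lambda .$$

The row sums $r=Q\mathbf 1_T$ thus satisfy $\|r-\mathbf 1_S\|\le C\sqrt k/\Lambda$. Put $u_i=1/\max\{1,r_i\}$ on $S$ and $u_i=0$ elsewhere. Then $\|u-\mathbf 1_S\|\le\|r-\mathbf 1_S\|$. Define $v$ on $T$ in the same way from the column sums.

The matrix $P_{S,T}=D_uQD_v$ has row and column sums at most one. It is within $C/\Lambda$ of $uv^\top/k$, which is within $C/\Lambda$ of $\mathbf 1_S\mathbf 1_T^\top/k$. ∎

### 5.2 The Optimal Trade-Off

**Theorem 4** ***(Order-Optimal Topologies).*** There are absolute constants $c,C,d_0>0$ with the following properties, where $\rho=\rho(R,d)$.

(a) If $1\le d\le n/100$, every graph with at most $nd/2$ links has $\kappa_R\ge1+c(\sqrt\rho+\rho)$ for all $R\ge1$.

(b) If $d_0\le d\le n$, some graph with at most $nd/2$ links has $\kappa_R\le1+C(\sqrt\rho+\rho)$ for all $R\ge1$.

*Proof.* Part (a) follows from Theorem 3.

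For (b), take an even integer $d'\in[d/8,d/4]$ and sample $G(n,d'/n)$. With probability at least $\frac12-O(1/n)$, it has at most $nd'$ links and satisfies the conclusions of Proposition 1.

If $d'\le\sqrt n$, add the $d'$-regular graph of Lemma 1(b). If $d'>\sqrt n$, Chernoff's bound places all degrees in $[d'/2,2d']$ w.h.p., so Proposition 1(b) applies. In both cases, since $n\ge d_0$ is large, we obtain a graph with at most $nd/2$ links that satisfies Assumptions 1 and 2 with parameter $d'$. Apply Theorem 2 and $\rho(R,d')\le8\rho(R,d)$. ∎

**Corollary 1** ***(The $R\log R$ Law).*** For $n\ge2$, $R\ge1$ and $0<\varepsilon\le1/2$, the least number of links in a graph with $\varepsilon_R(\mathcal G)\le\varepsilon$ is, up to absolute constant factors,

$$\min\Big\{n^2,\ \frac{nR\ln(2R)}{\varepsilon^2}\Big\}.$$

*Proof.* For the upper bound, let $d=CR\ln(2R)/\varepsilon^2$ with $C$ large. Use Theorem 4(b) if $d\le n$, and the complete graph otherwise.

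For the lower bound, let $d\ge1$ be the average degree. We may assume $d\le n/100$. Theorem 3 gives $\rho(R,d)\le344\varepsilon^2$, which is the claim when $R\le d$. If $R>d$, it gives $(R/d)\ln(2d)\le86$. Then $R\le125d$, so $\ln(2R)\le C\ln(2d)$ and the claim follows again. ∎

### 5.3 Comparison with a Known Hessian

The factor $R\ln(2R)$ disappears if the links may be chosen after the costs.

**Proposition 2** ***(Topology for One Hessian).*** For every positive diagonal $H$ and every $0<\varepsilon<1$, some graph with at most $Cn/\varepsilon^2$ links has $\varepsilon(\mathcal G,H)\le\varepsilon$.

*Proof.* Let $L=K_\nu^{1/2}$, with weights $w_{ij}>0$, and let $Q=H^{1/2}=\operatorname{diag}(q_i)$. Then $\|LQ\|=1$. The entrywise absolute value of $L$ is $|L|=2\operatorname{diag}(L_{ii})-L$, so $\gamma:=\||L|Q\|\le3$. By the Perron–Frobenius theorem, there are positive vectors $\alpha,\beta$ with $|L|Q\beta=\gamma\alpha$ and $Q|L|\alpha=\gamma\beta$.

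For $i<j$, put

$$t_{ij}^2=\frac{q_i\beta_i+q_j\beta_j}{\alpha_i+\alpha_j},\qquad z_{ij}=\sqrt{w_{ij}}\begin{bmatrix}t_{ij}(e_i-e_j)\\ t_{ij}^{-1}Q(e_i-e_j)\end{bmatrix}.$$

The upper right block of $Y=\sum_{i<j}z_{ij}z_{ij}^\top$ is $LQ$. By Cauchy–Schwarz,

$$(x_i-x_j)^2\le(\alpha_i+\alpha_j)\Big(\frac{x_i^2}{\alpha_i}+\frac{x_j^2}{\alpha_j}\Big),\qquad(q_ix_i-q_jx_j)^2\le(q_i\beta_i+q_j\beta_j)\Big(\frac{q_ix_i^2}{\beta_i}+\frac{q_jx_j^2}{\beta_j}\Big).$$

Summing these shows that both diagonal blocks of $Y$ are at most $\gamma I$. Hence $\|Y\|\le6$.

Apply Lemma 1(c) with $\xi=\varepsilon/12$. The weights $s_{ij}w_{ij}$ define a Laplacian $\tilde L$ with at most $Cn/\varepsilon^2$ links and $\|(\tilde L-L)Q\|\le\varepsilon/2$. Lemma 2(c) completes the proof. ∎

## 6 Random Networks Down to the Connectivity Threshold

Near the connectivity threshold, a few agents have very few neighbors. We solve the design problem exactly around them and use Theorem 2 elsewhere.

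### 6.1 The Effect of One Agent

**Lemma 4** ***(A Two-Dimensional Problem).*** Let $\alpha,\beta,g>0$, and suppose that

$$B(x)=\begin{bmatrix}g&-g\sinh\beta\\-g\sinh\alpha&x\end{bmatrix}$$

has positive determinant. Then the ratio of its singular values is at least $\mathrm e^{\alpha+\beta}$. The singular values equal $\mathrm e^{\pm(\alpha+\beta)/2}$ when

$$g=(\cosh\alpha\cosh\beta)^{-1/2},\qquad x=g^{-1}+g\sinh\alpha\sinh\beta. \tag{9}$$

*Proof.* Scale the determinant to one, which forces the second equation in (9). The ratio $r$ of the singular values then satisfies

$$r+r^{-1}=\|B\|_F^2=g^2\cosh^2\alpha\cosh^2\beta+g^{-2}+2\sinh\alpha\sinh\beta\ge2\cosh(\alpha+\beta).$$

Equality holds for $g$ as in (9). ∎

**Lemma 5** ***(Minimum-Degree Obstruction).*** Fix $R$. Connected graphs with minimum degree $\delta=o(n)$ satisfy

$$\kappa_R(\mathcal G)\ge(1-o(1))\,\Gamma(1/\delta)\,\Gamma(R/\delta).$$

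*Proof.* Let node $i$ have degree $\delta$. Set $\nu_i=R$ and $\nu_j=1$ for $j\ne i$. Take any connected $L\in\mathcal L(\mathcal G)$, and let $\sigma$ be the least positive singular value of $LH^{1/2}$.

Let $z$ be the normalized indicator of the nodes other than $i$ and its neighbors. It is within $o(1)$ of the normalized left and right null vectors of $LH^{1/2}$. The matrix $\hat L=L+\sigma zz^\top$ is positive definite, and $\hat LH^{1/2}=LH^{1/2}+\sigma zz^\top$. By Lemma 1(a), its squared condition number is at most $(1+o(1))\mu_n(LHL)/\mu_2(LHL)$, uniformly in $L$.

Write $\hat Le_i=Le_i=L_{ii}(e_i-tu)$, where $t>0$ and $u$ is a unit vector supported on the neighbors of $i$. Cauchy–Schwarz gives $t\ge\delta^{-1/2}$. The plane spanned by $e_i$ and $u$ is invariant under $H$. The compression of $\hat LH^{1/2}$ to this plane is $B(x)$, with

$$g=L_{ii}/\sqrt R,\qquad\sinh\alpha=t,\qquad\sinh\beta=t\sqrt R,\qquad x=u^\top\hat Lu .$$

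Since $\hat Le_i$ lies in the plane, the Schur complement of $\hat L$ onto the plane differs from the compression of $\hat L$ only in its last entry $x'$, and $0<x'\le x$. The compression of $(\hat LH^{1/2})^{-1}$ is therefore $B(x')^{-1}$, with $\det B(x')>0$.

Changing the signs of the first row and column makes $B(x)$ and $B(x')$ nonnegative, so $\|B(x)\|\ge\|B(x')\|$. By Lemma 4, the condition number of $\hat LH^{1/2}$ is at least $\|B(x')\|\|B(x')^{-1}\|\ge\mathrm e^{\alpha+\beta}$. Squaring proves the lemma. ∎

### 6.2 The Optimal Design on $G(n,p)$

**Theorem 5** ***(Weight Design on Random Networks).*** Let $\mathcal G=G(n,p)$ with $0.9\ln n\le d=np\le n/200$, and let $\delta$ be its minimum degree. W.h.p., either $\delta=0$ or both of the following hold.

(a) For all $R\ge1$, with $\varrho=\rho(R,d)+R/\delta$,

$$c(\sqrt\varrho+\varrho)\le\kappa_R(\mathcal G)-1\le C(\sqrt\varrho+\varrho).$$

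(b) For every fixed $R$, $\ \kappa_R(\mathcal G)=\Gamma(1/\delta)\,\Gamma(R/\delta)+o(1)$.

*Proof. Step 1: structure of the graph.* Call a node *low* if its degree is below $d/100$. For large $n$, Chernoff's bound gives $\mathbb P(\operatorname{Bin}(n-3,p)\le d/100)\le\mathrm e^{-0.9d}$. The expected number of low nodes is thus at most $n\mathrm e^{-0.9d}$. The expected number of pairs of low nodes within distance two is at most $n(d+d^2)\mathrm e^{-1.8d}=o(1)$. Hence, w.h.p.:

- there are at most $n^{1/4}$ low nodes, and none if $d\ge2\ln n$;
- the closed neighborhoods of the low nodes are disjoint;
- there are at most $nd$ links, and all degrees are at most $18d$;
- the conclusions of Proposition 1 hold.

Assume these events and $\delta\ge1$. Delete the low nodes to obtain a graph $\mathcal G'$ on $n'\ge n/2$ nodes. Each remaining node loses at most one neighbor. Thus $\mathcal G'$ satisfies Assumptions 1 and 2 with parameter $pn'$ and an absolute $C_0$.

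*Step 2: the lower bound in (a).* Theorem 3, applied with $2d$, gives $\kappa_R\ge\Gamma(\rho(R,d)/516)$. Next apply Lemma 3 with $B$ consisting of a node of degree $\delta$ and $U$ its set of neighbors. Take $\nu=1$ on $U$ and $\nu=R$ elsewhere. Since $\delta\le n/100$, this gives $\varepsilon_R^{-2}\le1+2\delta/R$, that is, $\kappa_R\ge\Gamma(R/(2\delta))$.

If there are no low nodes, Theorem 2 gives the upper bound in (a). In that case $\delta\ge d/100\to\infty$, so both sides of (b) are $1+o(1)$. We may therefore assume that low nodes exist, and so $\delta\le d\le2\ln n$.

*Step 3: weights around a low node.* Fix $M\ge1$, and let $R\le M\delta$ and $\nu\in[1,R]^n$. For a low node $i$ of degree $m$, define

$$\sinh\alpha=m^{-1/2},\qquad\sinh\beta=(\nu_i/m)^{1/2},$$

and take $g,x$ from (9). Give each link at $i$ the weight $w=g\sinh\alpha\sinh\beta$, so that $x=g^{-1}+w$.

For each neighbor $j$ of $i$, set $\nu'_j=(x\sqrt{\nu_j}-w)^2$. Then $\nu_j\le\nu_j'\le C_M\nu_j$. Set $\nu'=0$ on the low nodes, and $\nu'=\nu$ on all nodes not yet considered.

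On $i$ and its neighbors, consider the matrix

$$B_i=\begin{bmatrix}g&-(w/\sqrt{\nu_j})_j^\top\\-(w/\sqrt{\nu_i})\mathbf 1&xI_m\end{bmatrix}.$$

Let $\bar B_i$ be the same matrix with $\nu_j$ replaced by one for every neighbor $j$. It is orthogonally similar to $B(x)\oplus xI_{m-1}$, and $1\le x\le\|B(x)\|$. By Lemma 4, its singular values lie in $[\mathrm e^{-\omega},\mathrm e^\omega]$, where $\mathrm e^{4\omega}=\Gamma(1/\delta)\Gamma(R/\delta)\le C_M$.

The same is true of $B_i$. Changing the signs of the first row and column shows that $\|B_i\|\le\|\bar B_i\|$. The Neumann series of both inverses about their common diagonal converge because $w/x<1$. They give $0\le B_i^{-1}\le\bar B_i^{-1}$ entrywise, so $\|B_i^{-1}\|\le\|\bar B_i^{-1}\|$.

*Step 4: joining the pieces.* Write $\eta=\eta(R,d)$. Apply Theorem 2 to $\mathcal G'$ and $\nu'$. After padding with zeros, this gives $L'\in\mathcal L(\mathcal G)$ with

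$$\|(L'-K_{\nu'}^{1/2})H^{1/2}\|\le C_M\eta .$$

Let $L$ be $L'$ plus the Laplacians of the weighted stars from Step 3.

Let $V$ be the set of nodes in these stars, so $|V|\le2n^{1/4}\ln n$. Let $\nu''$ be the restriction of $\nu$ to $\mathcal N\setminus V$. The difference between $K_{\nu'}$ and $K_{\nu''}\oplus\operatorname{diag}(\nu'_V)$ has the form $D_{\nu'}^{1/2}(\Pi_1-\Pi_2)D_{\nu'}^{1/2}$. Here $\Pi_1,\Pi_2$ project onto two lines whose angle has squared sine $\nu'(V)/\nu'(\mathcal N)$. The difference therefore has norm at most

$$C_MR\sqrt{R|V|/n}\le C_Mn^{-1/3}.$$

By Lemma 1(a), the square roots differ by at most $C_Mn^{-1/6}\le C_M\eta$.

Consequently $LH^{1/2}$ is within $C_M\eta$ of the block diagonal matrix with blocks $K_{\nu''}^{1/2}D_{\nu''}^{-1/2}$ and $B_i$. The first block has singular values $0,1,\dots,1$. Lemma 1(a) now gives

$$\kappa_R(\mathcal G)\le(1+C_M\eta)\,\Gamma(1/\delta)\,\Gamma(R/\delta)\qquad\text{if }R\le M\delta\text{ and }\eta\le c_M. \tag{10}$$

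*Step 5: conclusion.* For fixed $R$, take $M=R$. Then $\eta\to0$, and (b) follows from (10) and Lemma 5.

For (a), take $M=1$, and assume without loss of generality that $c_1\le1/2$. Define $R_1$ by $\eta(R_1,d)=c_1$, so that $1\le R_1\le d$ for large $n$. Put $R_0=\min\{\delta,R_1\}$. For $R\le R_0$, (10) gives $\kappa_R\le1+C\sqrt\varrho$ and $\kappa_R\le C$. For $R>R_0$, Lemma 2(b) gives $\kappa_R\le CR/R_0\le C\varrho$. ∎

## 7 Discussion

### 7.1 The Scaling Postulate

The experiments in [1] draw the curvatures from a fixed interval. The next result covers every such choice.

**Corollary 2** ***(Critical Density).*** Fix $R$, and let $\mathcal G=G(n,d/n)$ with $d-\ln n\to\infty$ and $d\le n/200$. W.h.p., every $\nu\in[1,R]^n$ satisfies

$$\frac1{2R\sqrt\delta}\le\varepsilon(\mathcal G,H)\le\min\Big\{1-c_R,\ \frac{C_R}{\sqrt\delta}\Big\}.$$

For any choice of such Hessians, $\varepsilon(\mathcal G,H)\to0$ in probability if and only if $(d-\ln n)/\ln\ln n\to\infty$.

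*Proof.* For fixed $k\ge1$, we have $\delta\ge k$ w.h.p. if and only if $d-\ln n-(k-1)\ln\ln n\to\infty$ [4]. Thus $\delta\ge1$ w.h.p., and the last claim follows from the displayed bounds.

The upper bound follows from Theorem 5(a) and $\delta\le2d$. For the lower bound, apply Lemma 3 at a node of minimum degree. It gives $\varepsilon^{-2}\le(1+R\delta)(1+R)\le4R^2\delta$. ∎

So $(\frac12+o(1))n\ln n$ random links already keep the optimal contraction factor away from one. By Theorem 5(b), its worst-case value is, up to $o(1)$,

$$\tanh\big(\operatorname{arsinh}\sqrt{1/\delta}+\operatorname{arsinh}\sqrt{R/\delta}\big).$$

The table evaluates this formula for equal curvatures and for the two curvature ratios used in the design experiments of [1].

| | $\delta=1$ | $\delta=2$ | $\delta=4$ | $\delta=8$ |
|---|---|---|---|---|
| $R=1$ | 0.943 | 0.866 | 0.745 | 0.600 |
| $R=1.5$ | 0.957 | 0.894 | 0.786 | 0.645 |
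| $R=25$ | 0.997 | 0.990 | 0.972 | 0.933 |

These statements concern optimal weights. We do not analyze the particular convex approximation of [1], or random graphs conditioned to be connected far below the threshold.

### 7.2 Interpretation and Extensions

**Remark 1** ***(Spectral Expansion Is Not Enough).*** Take a graph from Lemma 1(b) with $d$ large, and delete all links inside a set of $2\lceil n/\sqrt d\rceil$ nodes. The deleted adjacency matrix has norm $O(\sqrt d)$, so $\|A-\frac dnJ\|=O(\sqrt d)$ still holds. Split the set into halves $B$ and $S$, with $\nu=R$ on them and $\nu=1$ elsewhere. Lemma 3 gives $\kappa_R\ge1+2R/\sqrt d$.

**Remark 2** ***(Gradient Methods and Markov Chains).*** The weighted gradient method of [16] is governed by the range of $v^\top Lv/v^\top K_\nu v$. Theorem 1 gives $(1-C\eta)K_\nu\preceq L\preceq(1+C\eta)K_\nu$. The proofs of Lemmas 2(b) and 3 also apply with $L$ in place of $L^2$. Theorem 4 therefore holds for that method too.

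Moreover, $I-D_\nu^{-1}L/(1+C\eta)$ is a reversible Markov chain with stationary law proportional to $\nu$. Its other eigenvalues lie in $[0,2C\eta]$. Under Assumptions 1 and 2, one graph supports such a chain for every target law of ratio at most $R$.

**Remark 3** ***(Nonquadratic Costs).*** If $h_i\le f_i''\le\tau h_i$ for all $i$, then $LHL\preceq L\nabla^2f(x)L\preceq\tau LHL$ for every $x$. Our upper bounds on the condition number then hold uniformly in $x$ after multiplication by $\tau$.

## 8 Conclusion and Future Work

We determined, up to absolute constants, how many links a fixed network needs for DANA to reach a prescribed contraction factor $\varepsilon\le1/2$ on all quadratic costs of curvature ratio $R$. Until the network becomes dense, the required degree has order $R\ln(2R)/\varepsilon^2$. A random topology with convexly designed weights attains this order, with a regular expander added when the degree is small. On Erdős–Rényi graphs with fixed $R$, the minimum degree alone determines the limiting worst-case optimum.

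Three questions remain open: the sharp constant in the $R\log R$ law, explicit graphs that satisfy Assumption 1, and a distributed procedure for computing the weights.
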